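# The Hardest Subpopulation Determines the Complexity of Index Sampling under Heavy-Tailed Noise and Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as SGD and Adam choose a point and then receive the gradient of one randomly drawn sample at that point. We determine, up to logarithmic factors, how many such gradients are necessary and sufficient to find an $\varepsilon$-stationary point of a nonconvex risk. The result covers every dataset size $N$, including the expected risk $N=\infty$, every tail index $p\in(1,2]$, every Hölder index $h\in(0,1]$, and every moment $r\in[1,\infty]$ in which the smoothness of the losses is measured. A single formula gives the answer: the complexity is that of the hardest subpopulation of the data. For some tail indices, this subpopulation is neither the whole dataset nor a few outliers over a whole range of $N$. The optimal rate there is polynomially smaller than both the population rate and the finite-sum rate. The lower bound holds for all randomized algorithms. It uses a new hard function whose gradient is everywhere at most $\varepsilon$ times a polylogarithmic factor. This function also shows that $\varepsilon^{-(1+h)/h-p/(p-1)}$ is the optimal rate when only the objective is Hölder smooth, with no transition at $1+h=p$.

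## 1 Introduction

Stochastic gradient descent (SGD) and Adam (Kingma & Ba, 2015) access their objective in the same way. The method fixes an iterate, a sample is drawn, and one gradient is evaluated. For the expected risk, the sample comes from the population. For the empirical risk, it is a uniformly random index in a dataset of size $N$. We call this access model *index sampling*.

Oowada & Iiduka (2026) studied how heavy tails affect the two problems. For the expected risk, they proved that vanilla Adam converges under $h$-Hölder smoothness and a bounded $p$-th noise moment, provided that $1+h\le p$. A finite dataset always has finite variance, so for the empirical risk the heavy tails appear elsewhere. In their bounds, they appear in the gradient bound $G_N$ and the smoothness constant $L_{h,N}$, which can diverge with $N$.

These are upper bounds for one algorithm, and they leave the underlying questions open. How much of the growth in $N$ is unavoidable? At what size does a dataset become as hard as its population? Does the line $1+h=p$ reflect the difficulty of the problem? We answer all three by computing the minimax complexity of index sampling.

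### 1.1 Related Works and Contributions

Table 1 uses $q=p/(p-1)$, the noise-to-accuracy ratio $s=\sigma/\varepsilon$, and the number $D=\Delta L^{1/h}\varepsilon^{-1-1/h}$ of steps taken by exact gradient descent. The parameters are defined in Section 2.

| Reference | Access | Smoothness | Data | Gradients | Tight |
|---|---|---|---|---|---|
| Oowada & Iiduka (2026), Adam | index sampling | objective, $1+h\le p$ | $N=\infty$ | $\varepsilon^{-2(1+h)(1+p)/(hp)}$ | no |
| Zhang et al. (2020); Hübler et al. (2025) | index sampling | objective, $h=1$ | $N=\infty$ | $Ds^q$ | yes |
| Fradin et al. (2026); Jiang (2026) | two points per sample | $h=1$, $r\le2$ | $N=\infty$ | $s^q+Ds^{q/r}$ | yes |
| Reddi et al. (2016), SAGA | index sampling | $h=1$, $r=\infty$ | $N<\infty$ | $N+DN^{2/3}$ | no |
| Fang et al. (2018); Li et al. (2021); Peng et al. (2026) | chosen index | $h=1$, $r\ge2$ | $N<\infty$ | $N+D\sqrt N$ | yes |
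| **Theorems 1 and 2** | index sampling | all $h$ and $r$ | all $N$ | $\mathcal Q$ in (2) | yes |

*Table 1: Gradient counts, with logarithmic factors omitted.*

**Optimization under heavy-tailed noise.** For Lipschitz smooth objectives, clipping and normalization attain the optimal population rate (Zhang et al., 2020; Hübler et al., 2025). Jin et al. (2026) give sharp rates for Adam under its classical parameter setting. Smoothness of the losses permits faster rates if each sample can be evaluated at two points (Liu et al., 2023; He et al., 2026; Fradin et al., 2026; Jiang, 2026). For one gradient per sample, Jiang (2026, Corollary 1) obtains $Ds^q$. None of these results describes the dependence on $N$.

**Finite sums.** SAGA (Defazio et al., 2014; Reddi et al., 2016) works under index sampling. The faster methods SPIDER, SNVRG and PAGE (Fang et al., 2018; Zhou et al., 2018; Li et al., 2021) evaluate a selected index at two points. Their analyses assume Lipschitz smoothness in mean square.

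**Lower bounds.** Lower bounds for randomized algorithms usually hide a chain function in random directions (Carmon et al., 2020; Arjevani et al., 2023). A chain with $T$ links has gradients of order $\sqrt T$, and its $h$-Hölder constant grows like $T^{(1-h)/2}$. It therefore loses a polynomial factor when $h<1$. The worst-case analysis of Cartis et al. (2017) for Hölder gradients concerns deterministic methods.

**Contributions.**

1. *The minimax complexity.* Theorems 1 and 2 determine it for all $(N,p,h,r)$, up to a power of $\log(Ds)$.
2. *An intermediate regime.* Corollary 2 identifies exactly when knowing both the dataset size and the noise level gives a polynomially better rate than knowing either one.
3. *A hard function for Hölder smoothness.* Lemma 4 constructs a chain whose gradient and Hessian are polylogarithmically bounded. It gives tight lower bounds against all randomized algorithms for every $h$, even under a bounded-gradient condition (Corollary 3).

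We use several known ideas. Nested reference points come from Zhou et al. (2018), with a tree version in Arora et al. (2023). We also use the gradient table of SAGA, multilevel estimation (Giles, 2008), clipping around the previous estimate (Karimireddy et al., 2021), hidden chains, and Gaussian conditioning (Bolthausen, 2014).

## 2 Preliminary and Heavy-Tailed Noise

Let $(\Omega,\mathbb P)$ be a probability space. For $Y:\Omega\to\mathbb R^d$, let $\|Y\|_u$ be the $L^u(\mathbb P)$ norm of the Euclidean norm $\|Y\|$. We minimize

$$f(x)=\mathbb E[F(x;\xi)],\qquad g(x;\xi):=\nabla F(x;\xi),\qquad \mathbb E[g(x;\xi)]=\nabla f(x).$$

For the empirical risk, $\mathbb P$ is uniform on $\{1,\dots,N\}$. For the expected risk, $\mathbb P$ is arbitrary and we write $N=\infty$.

In one *query*, the algorithm chooses $x$, an independent sample $\xi$ is drawn, and $g(x;\xi)$ is returned. If $N<\infty$, the index $\xi$ is returned as well. The algorithm can neither choose an index nor ask for it again.

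**Condition 1.** Let $h\in(0,1]$, $r\in[1,\infty]$ and $p\in(1,2]$. For all $x,y\in\mathbb R^d$:

- **(C1)** $f(0)-\inf f\le\Delta$.
- **(C2)** $\|g(x;\cdot)-g(y;\cdot)\|_r\le L\|x-y\|^h$.
- **(C3)** $\|g(x;\cdot)-\nabla f(x)\|_p\le\sigma$.

By Jensen's inequality, (C2) implies that $\nabla f$ is $h$-Hölder with constant $L$. The case $r=\infty$ says that every loss is smooth, and $r=2$ is mean-square smoothness. Smaller values of $r$ allow heavy-tailed smoothness constants.

For example, Oowada & Iiduka (2026) consider $F(x;\xi)=\log(1+e^{x\xi})$ with heavy-tailed $\xi$. Here $|g|\le|\xi|$ and $|g(x;\xi)-g(y;\xi)|\le|\xi|^{1+h}|x-y|^h$. If $\mathbb E|\xi|^p<\infty$, then (C2) holds with $r=p/(1+h)$. In this example, their condition $1+h\le p$ is exactly $r\ge1$. For a sampled dataset, Markov's inequality bounds $L$ and $\sigma$ independently of $N$ with any fixed probability, although $G_N$ diverges.

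Let $\mathcal K$ be the smallest number of queries with which some randomized algorithm returns a point satisfying $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$. This must hold for every instance of Condition 1, in every dimension. The algorithm may know all the parameters. Put

$$q=\frac p{p-1},\qquad s=\frac\sigma\varepsilon,\qquad D=\frac{\Delta L^{1/h}}{\varepsilon^{1+1/h}},\qquad N_\star=\min\{N,s^q\},$$

$$\gamma=\frac{1-1/r}{h},\qquad \eta=\min\{h,1/2\},\qquad \theta=\frac{2\eta}{1+2\eta}.$$

We assume throughout that $s\ge1$ and $D\ge8^{1/h}$, and we set $\ell=\log(Ds)$. The notation $X\lesssim Y$ means $X\le C\ell^CY$, where $C$ depends only on $(h,p,r)$. We write $X\approx Y$ if this holds in both directions. Constants in $O(\cdot)$ also depend only on $(h,p,r)$.

## 3 Analysis of the Minimax Complexity

Define

$$\mathcal C(n,s,D)=\min\left\{Ds^2,\; Dn^\theta+\sqrt n\,D^{1/2+\eta}\right\},\tag{1}$$

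$$\boxed{\;\mathcal Q=N_\star+\max_{1/N_\star\le\rho\le1}\ \frac1\rho\,\mathcal C\!\left(\rho N,\ \rho^{1/q}s,\ \rho^\gamma D\right).}\tag{2}$$

**Theorem 1.** *Under (C1)–(C3), Algorithm 1 with the estimator of Appendix A returns an $\varepsilon$-stationary point with probability at least $2/3$ after $\lesssim\mathcal Q$ queries.*

**Theorem 2.** *We have $\mathcal K\gtrsim\mathcal Q$. This remains true if queries also return function values, and if the instances are required to satisfy $\sup_x\|\nabla f(x)\|\lesssim\varepsilon$.*

Hence $\mathcal K\approx\mathcal Q$. The proofs are in Appendices A and B.

In (2), $N_\star$ is the cost of estimating one gradient. The function $\mathcal C$ is the remaining cost for $n$ losses that are all equally smooth and have bounded gradients. Now suppose that a fraction $\rho$ of the data carries the whole objective and all other losses vanish. This subpopulation has $\rho N$ members. Conditions (C2) and (C3) allow it the parameters $\rho^\gamma D$ and $\rho^{1/q}s$, and only a fraction $\rho$ of the queries reach it. The theorems say that no instance is harder than the worst instance of this form.

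> **Algorithm 1: Normalized descent with a tracked gradient**
>
> Set $\delta=\varepsilon/4$, $\alpha=(\delta/L)^{1/h}$, $K=\lceil\Delta/(\alpha\delta)\rceil$ and $x_0=0$. Let $v_{-1}$ estimate $\nabla f(0)$ within $\delta$.
>
> For $k=0,\dots,K-1$:
> 1. Let $Z_k(\xi)=(g(x_k;\xi)-v_{k-1})/\delta$.
> 2. Compute an estimate $\hat\mu_k$ of $\mathbb EZ_k$, and set $v_k=v_{k-1}+\delta\hat\mu_k$.
> 3. If $\|v_k\|\le3\delta$, return $x_k$. Otherwise set $x_{k+1}=x_k-\alpha v_k/\|v_k\|$.

The estimator splits $Z_k$ into layers by magnitude. A layer carried by a fraction $\rho$ of the data has a mean that stays almost constant for about $\rho^{-\gamma}$ steps, so it rarely needs a fresh estimate. Between fresh estimates, the method uses indices that happen to occur at two different iterates. It splits the resulting differences by magnitude a second time. Each level $\rho$ is then charged to the cheaper of the two terms in (1).

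For the lower bound, we build a chain that moves along a clock coordinate and has a hidden direction at every dyadic time scale. Only logarithmically many directions are active at once, which keeps the gradient small. Each loss adds noise that is renewed at every scale. A query is informative only to the extent that a matching index occurs at a nearby clock value.

## 4 Explicit Rates for Expected Risk and Empirical Risk

The proofs for this section are in Appendix C. Define

$$\beta_{\rm pop}=\max\{s^2,\,s^{q(1-\gamma)}\},\qquad \beta_{\rm fin}=\max\{N^\theta,\,N^{1-\gamma}\}.$$

**Corollary 1 (expected risk).** *If $N=\infty$, then $\mathcal K\approx s^q+D\beta_{\rm pop}$.*

Thus heavy tails increase the cost per step exactly when $q(1-\gamma)>2$. For $h=1$ and $r\le2$, we have $\beta_{\rm pop}=\max\{s^2,s^{q/r}\}$. A comparison with Table 1 shows that a second gradient per sample gives a polynomial gain per step exactly when $q<2r$.

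**Corollary 2 (empirical risk).** *Let $\kappa_1=\gamma+2/q-1$ and $\kappa_2=\gamma+\theta-1$. If $\kappa_1\kappa_2<0$ and $N$ lies strictly between $s^q$ and $s^{2/\theta}$, put*

$$\beta=s^{2w}N^{\theta(1-w)},\qquad w=\frac{\kappa_2}{\kappa_2-\kappa_1};$$

*in this case $\beta<\min\{\beta_{\rm pop},\beta_{\rm fin}\}$. In all other cases, put $\beta=\min\{\beta_{\rm pop},\beta_{\rm fin}\}$. If $h\ge1/2$ or $N\le s^q+D\beta$, then*

$$\mathcal K\approx N_\star+D\beta .$$

The proviso excludes only runs shorter than one pass over the data with $h<1/2$. Formula (2) covers those as well.

### 4.1 Hölder Smooth Objectives

For individually smooth losses, $r=\infty$, Corollary 2 gives $\beta=\min\{s^2,N^\theta\}$. The exponent $\theta$ equals $1/2$ throughout $h\in[1/2,1]$, and it equals $2h/(1+2h)$ below that range. The opposite endpoint $r=1$ settles the setting in which only the objective is assumed smooth.

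**Corollary 3.** *Replace (C2) by $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^h$. Then, for all $h$, $p$ and $N$,*

$$\mathcal K\approx\frac{\Delta L^{1/h}}{\varepsilon^{1+1/h}}\,\min\left\{N,\ \Big(\frac\sigma\varepsilon\Big)^{p/(p-1)}\right\}.$$

*The same holds under an additional bound $\|\nabla f\|\le G$, for any $G\ge C\ell^C\varepsilon$ with $C$ large enough.*

These are the kinds of assumptions used by Oowada & Iiduka (2026). Under them, the unavoidable dependence on $N$ is linear until $N=s^q$, and then it stops. The minimax rate has no transition at $1+h=p$. The lower bound applies to Adam with any parameter schedule.

### 4.2 The Lipschitz Smooth Special Case

Take $h=1$ and $r=p$, so that noise and smoothness are measured in the same moment. For $3/2<p<2$, there are three regimes:

$$\beta=\begin{cases}N^{1/p}, & N\le s^{q},\\[2pt] s^{\frac{2(2-p)}{3p-4}}\,N^{\frac{2p-3}{3p-4}}, & s^q\le N\le s^4,\\[2pt] s^2, & N\ge s^4.\end{cases}$$

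For $p=5/3$, the middle expression is $(s^2N)^{1/3}$. At $N=s^{10/3}$, both $\beta_{\rm pop}$ and $\beta_{\rm fin}$ equal $s^2$, whereas $\beta=s^{16/9}$. In the middle range, the hardest subpopulation is the fraction $(N/s^4)^{5/3}$ of the data. It grows from a bounded number of samples to the whole dataset as $N$ crosses this range.

## 5 Conclusion

We determined the complexity of index sampling as a joint function of the dataset size, the tail of the noise, the Hölder index and the tail of the smoothness constants. Every instance is, up to logarithmic factors, no harder than one carried by a single homogeneous subpopulation.

We have not optimized the logarithmic factors. The lower bound uses a large dimension. The optimal method knows the problem parameters and stores past gradients, and we do not claim that Adam attains its rate.

## A Proof of Theorem 1

A *field* is a measurable map $Y:\Omega\to\mathbb R^d$, and its *mass* is $\mathbb P(Y\ne0)$. Write the expression maximized in (2) as $\min\{A(\rho),B(\rho)\}$, where

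$$A(\rho)=D\rho^\gamma s^2\rho^{1-2/p},\qquad B(\rho)=\rho^{-1}\left[D\rho^\gamma(\rho N)^\theta+\sqrt{\rho N}\,(D\rho^\gamma)^{1/2+\eta}\right].$$

If $N\ge s^{q+2/\theta}$, then $N_\star=s^q$ and $A\le B$ on $[1/N_\star,1]$. In that case $\mathcal Q$ has the same value as for $N=\infty$, and we treat the problem as an expected risk. We may therefore assume that $N=\infty$ or $\log N=O(\ell)$.

**Lemma 1.** *Let $u\in(1,2]$ and $\|Y-\mathbb EY\|_u\le a$. From $O((1+a/\tau)^{u/(u-1)}\log(2/\vartheta))$ independent samples, one can estimate $\mathbb EY$ within $\tau$ with probability $1-\vartheta$. If $N<\infty$, one can compute $\mathbb EY$ exactly from at most $N(1+\log N)$ samples in expectation.*

*Proof.* The vector von Bahr–Esseen inequality gives $\mathbb E\|\sum_{j\le n}(Y_j-\mathbb EY)\|^u\le2^una^u$ (see Jiang, 2026, Lemma 1). Hence the mean of a batch of size $O((1+a/\tau)^{u/(u-1)})$ is within $\tau/3$ of $\mathbb EY$ with probability $0.9$.

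Take $O(\log(2/\vartheta))$ batches, and return a batch mean that is within $2\tau/3$ of more than half of the batch means (Hsu & Sabato, 2016). This succeeds whenever more than half of the batches are accurate, which has probability at least $1-\vartheta$.

For the last claim, sample until every index has appeared. We call this a *full pass*. ∎

**Lemma 2.** *Let $N<\infty$ and $b\in\mathbb N$. After a preparation at a point $y$, one can serve $b$ requests at adaptively chosen points $x$. Each request returns $(i,g(x;i),g(y;i))$, and the returned indices are i.i.d. uniform. The expected total number of queries is $O(\sqrt{Nb}\,\log(2N)+b)$.*

*Proof.* Let $n_0=\lceil2\sqrt{Nb}\rceil$ if $b\le N/16$, and $n_0=N$ otherwise. Query $y$ until $n_0$ distinct indices have appeared. Store their gradients, and call this index set $\mathcal T$.

Let $\mathcal U\subset\mathcal T$ be the set of indices returned so far, let $u=|\mathcal U|$, and put $\pi=(n_0-u)/(N-u)$. If $n_0=N$, put $\pi=1$. To serve a request, query $x$ until an index is accepted. An index in $\mathcal T\setminus\mathcal U$ is always accepted, an index in $\mathcal U$ is accepted with probability $\pi$, and all others are rejected.

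Each query is accepted with probability $(n_0-u+u\pi)/N=\pi$. Given the indices returned so far, $\mathcal T$ is uniform among the $n_0$-sets containing $\mathcal U$, by permutation symmetry. An index outside $\mathcal U$ therefore lies in $\mathcal T$ with conditional probability $\pi$. So every index, inside or outside $\mathcal U$, is returned next with probability $\pi/(N\pi)=1/N$.

If $b\le N/16$, the preparation costs at most $2n_0$ queries in expectation, and each request costs $1/\pi\le2N/n_0$. Otherwise the total is at most $N(1+\log N)+b$, and $N<4\sqrt{Nb}$. ∎

The indices returned in Lemma 2 depend only on the index draws and coins of that procedure, and not on the query points. We give every procedure its own independent stream of draws and use only the returned triples. Each estimate below is then based on i.i.d. samples that are independent of the field being estimated.

A *level* is a number $2^{-j}$ with $j\ge0$. Let $\Pi_\tau$ be the projection onto the ball of radius $\tau$. Given a top level $\rho_1$ and parameters $(a,u)$, set $\tau_\rho=a\rho^{-1/u}$ for levels $\rho\le\rho_1$, and set $\tau_{2\rho_1}=0$. Define

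$$Y^\rho=\Pi_{\tau_\rho}Y-\Pi_{\tau_{2\rho}}Y,\qquad Y^{\le\rho}=Y-\Pi_{\tau_{2\rho}}Y.$$

**Lemma 3.** *Suppose that $\|Y\|_u\le a$ and that $Y$ has mass at most $C_0\rho_1$, where $C_0\ge2$. For every level $\rho\le\rho_1$:*

1. *$Y=\sum_{\rho<\rho'\le\rho_1}Y^{\rho'}+Y^{\le\rho}$.*
2. *$Y^\rho$ and $Y^{\le\rho}$ have mass at most $C_0\rho$, and they are $2$-Lipschitz functions of $Y$.*
3. *$\|Y^{\le\rho}\|\le\|Y\|$ pointwise, and $\|Y^\rho\|_2^2\le C_0a^2\rho^{1-2/u}$.*

*Proof.* The sum telescopes, and projections are nonexpansive. Both fields vanish where $\|Y\|\le\tau_{2\rho}$. For $\rho<\rho_1$, the complement has probability at most $2\rho$ by Markov's inequality. Finally, $\|Y^\rho\|\le\tau_\rho$ pointwise. ∎

*Proof of Theorem 1.*

**Step 1: reduction to tracking.** Note that $K=O(D)$. By Lemma 1, the initial estimate $v_{-1}$ costs $\lesssim N_\star$.

Suppose that all estimates before step $k$ satisfy $\|\hat\mu_l-\mathbb EZ_l\|\le1$, that is, $\|v_l-\nabla f(x_l)\|\le\delta$. One step changes $\nabla f$ by at most $L\alpha^h=\delta$, so $\|\mathbb EZ_l\|\le2$ for $l\le k$. Conditions (C2) and (C3) then give

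$$\|Z_k\|_p\le4s+2\le6s,\qquad \|Z_k-Z_l\|_r\le6|k-l|^h\quad(l\le k).\tag{3}$$

For $l<k$, the second bound follows from $\|Z_k-Z_l\|_r\le2|k-l|^h+4$.

If $\hat\mu_k$ is accurate and $\|v_k\|>3\delta$, then

$$f(x_{k+1})\le f(x_k)-\alpha(\|v_k\|-\delta)+L\alpha^{1+h}<f(x_k)-\alpha\delta.$$

So if all estimates are accurate, the algorithm stops within $K$ steps at a point with $\|\nabla f\|\le4\delta=\varepsilon$. It remains to estimate $\mathbb EZ_k$ within $1$ under (3).

**Step 2: levels.** Let $\lambda=C\ell^3$ with $C$ large. Let $\rho_{\min}$ be the largest level not exceeding $\frac12\max\{1/N,(\lambda s)^{-q}\}$. From now on we use only levels in $[\rho_{\min},1]$. There are $O(\ell+\log\lambda)$ of them, and $\rho_{\min}\approx1/N_\star$. Since $A$ and $B$ are sums of powers of $\rho$, we have $\min\{A,B\}\lesssim\mathcal Q$ at every level.

Let $m(\rho)$ be the largest power of two not exceeding $\max\{1,\lambda^{-1/h}\rho^{-\gamma}\}$. Then $m(\rho)\approx\rho^{-\gamma}$ and $m(\rho)\le\rho^{-\gamma}$. Hölder's inequality gives the following for every integer $0\le u<m(\rho)$:

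$$Y\text{ has mass }O(\rho)\text{ and }\|Y\|_r=O(u^h)\quad\Longrightarrow\quad\|\mathbb EY\|=O(u^h\rho^{1-1/r})=O(1/\lambda).\tag{4}$$

Split $Z_k$ by Lemma 3 with $(a,u,\rho_1)=(6s,p,1)$. The part left after level $\rho_{\min}$ has mass at most $\rho_{\min}$. Either it vanishes, because $\rho_{\min}<1/N$, or its mean has norm at most $6s\rho_{\min}^{1/q}\le6/\lambda$. We discard it.

By Lemma 1, a fresh estimate of $\mathbb EZ_k^\rho$ within $1/\lambda$ costs $\lesssim n(\rho)$, where

$$n(\rho)=\min\{N,\,s^2\rho^{1-2/p}\}\lesssim N_\star.$$

The function $n(\rho)$ is nonincreasing, because $p\le2$. Call a level *direct* if $A(\rho)\le B(\rho)$ or $\rho=\rho_{\min}$. Then

$$\rho\text{ direct}\ \Rightarrow\ \Big(1+\frac K{m(\rho)}\Big)n(\rho)\lesssim\mathcal Q,\qquad\quad \rho\text{ not direct}\ \Rightarrow\ B(\rho)\lesssim\mathcal Q.\tag{5}$$

For $\rho_{\min}$, this uses $DN_\star^{1-\gamma}\le\min\{A,B\}(1/N_\star)\le\mathcal Q$.

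Fix a level $\rho$ and write $W_k=Z_k^\rho$. Then $W_k-W_l$ has mass at most $4\rho$, and $\|W_k-W_l\|_r\le12|k-l|^h$. Let $\hat\rho$ be the largest direct level with $\hat\rho\le\rho$.

We estimate $\mathbb EW_k$ afresh at *checkpoints*, which are the multiples of a period $\hat m$. With $\hat m=m(\hat\rho)$, this costs $\lesssim\mathcal Q$, by (5) and $n(\rho)\le n(\hat\rho)$. It remains to estimate $\mathbb E[W_k-W_{k^\circ}]$, where $k^\circ$ is the last checkpoint at or before $k$.

For this, we split differences $Y$ of $W$ over a lag of at most $M$, using Lemma 3 with $(a,u,\rho_1)=(12M^h,r,\rho)$. Consider a level $\rho'$ with $m':=m(\rho')\le M$. Since $\rho'^{\,1-2/r}=\rho'^{\,2h\gamma-1}$, Lemma 1 estimates $\mathbb EY^{\rho'}$ within $1/\lambda$ from

$$b\lesssim(M/m')^{2h}/\rho'\tag{6}$$

paired samples. Only levels $\rho'\in(\hat\rho,\rho]$ will be sampled in this way. These are not direct, so $B(\rho')\lesssim\mathcal Q$. If $N=\infty$, all levels are direct and no paired samples are used.

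**Step 3: the case $h\ge1/2$.** Take $\hat m=m(\hat\rho)$. For a step $j$ that is not a checkpoint, let $M<\hat m$ be the largest power of two dividing $j$, and put $Y=W_j-W_{j-M}$. The difference $W_k-W_{k^\circ}$ is a sum of at most $1+\log_2K$ such fields. We estimate each $\mathbb EY$ once, at step $j$.

Let $\rho''$ be the largest level with $\rho''\le\rho$ and $m(\rho'')>M$. Then $\rho''\ge\hat\rho$. By (4), we may discard $Y^{\le\rho''}$.

Each remaining level $\rho'$ has $m'\le M$. We obtain its $b$ samples from Lemma 2, prepared at $x_{j-M}$. If $b>N$, we instead make full passes at both points. In either case the cost is $\lesssim\sqrt{Nb}$.

At most $K/M$ steps $j<K$ have a given value of $M$. By (6), $h\le1$ and $\theta=1/2$, their total cost for level $\rho'$ is

$$\lesssim\frac KM\sqrt{\frac N{\rho'}}\Big(\frac M{m'}\Big)^h\le\frac K{m'}\sqrt{\frac N{\rho'}}\lesssim B(\rho')\lesssim\mathcal Q.$$

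**Step 4: the case $h<1/2$.** Let $M\ge1$ be the smallest power of two that is at least $K\min\{1,N/\mathcal Q\}$. Cut time into windows of length $M$, and take $\hat m=\min\{m(\hat\rho),M\}$.

If $\mathcal Q\ge N$, there are $O(\mathcal Q/N)$ windows. Otherwise there is one. One checkpoint per window therefore also costs $\lesssim\mathcal Q$ in total.

In a window starting at $k_0$, put $Y_k=W_k-W_{k_0}$. Let $\rho''$ be the largest level with $\rho''\le\rho$ and $m(\rho'')\ge\hat m$. Again $\rho''\ge\hat\rho$. We have

$$W_k-W_{k^\circ}=\sum_{\rho''<\rho'\le\rho}\big(Y_k^{\rho'}-Y_{k^\circ}^{\rho'}\big)+\big(Y_k^{\le\rho''}-Y_{k^\circ}^{\le\rho''}\big).$$

By (4), the last term has mean $O(1/\lambda)$, and we discard it. For each $\rho'$ in the sum, $m'<\hat m$. We estimate $\mathbb EY_k^{\rho'}$ at the multiples of $m'$, which include the checkpoints. In between we reuse the last estimate, with error $O(1/\lambda)$ by (4).

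One application of Lemma 2, prepared at $x_{k_0}$, serves all requests of level $\rho'$ in the window. By (6), their number is $b'\lesssim(M/m')^{1+2h}/\rho'$. Since $M>m'\ge1$, we have $M\le2K\min\{1,N/\mathcal Q\}$.

- If $\mathcal Q\ge N$, the first term of $B(\rho')$ gives $(K/m')(\rho'N)^\theta/\rho'\lesssim\mathcal Q$. Hence $M/m'\lesssim(\rho'N)^{1-\theta}$. Since $(1-\theta)(1+2h)=1$, we get $b'\lesssim N$. Each window costs $\lesssim N$, and the total is $\lesssim\mathcal Q$.
- If $\mathcal Q<N$, the second term of $B(\rho')$ gives $\sqrt{Nb'}\lesssim\mathcal Q$. Then $b'\lesssim\mathcal Q^2/N\le\mathcal Q$, so the single window costs $\lesssim\mathcal Q$.

**Step 5: conclusion.** Let $\hat\mu_k$ be the sum over $\rho$ of the estimates of $\mathbb EZ_k^\rho$. Its error is a sum of $O((\ell+\log\lambda)^2\ell)$ terms of size $O(1/\lambda)$. It is at most $1$ when $C$ is large.

The schedule of estimates is deterministic and contains $\lesssim K$ applications of Lemma 1. Choose their failure probabilities so that they sum to at most $0.1$, which costs a factor $O(\ell)$. Up to the first failure, (3) holds by Step 1. Hence no estimate fails with probability at least $0.9$.

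Summing over levels and lags, the expected number of queries is $\lesssim\mathcal Q$. Aborting at ten times this bound leaves success probability at least $0.8$. ∎

## B Proof of Theorem 2

Fix an integer $T\ge1$, a power of two $M$, and an integer $J$ with $2^{J-1}\ge\max\{T,M\}$. The letter $m$ ranges over the powers of two $1,2,4,\dots$. Let $m_k$ be the largest power of two dividing $k$, and write $[z]=\sqrt{1+\|z\|^2}$.

**Auxiliary functions.** Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\chi(t)=\Gamma(t+1)\Gamma(6-t),\qquad \chi_k(t)=\chi\Big(\frac{t-k}{m_k}\Big),\qquad \Psi(t)=\int_0^t\Gamma(a)\Gamma(4-a)\,da,$$

$$\Phi(y)=\int_{-4}^y\Gamma(a+4)\Gamma(2-a)\,da,\qquad P_k(y)=\int_0^y\Gamma(a)\Gamma(2m_k+1-a)\,da.$$

Thus $\chi=1$ on $[0,5]$, $\Psi'=1$ on $[1,3]$, $\Phi'=1$ on $[-3,1]$, and $P_k'=1$ on $[1,2m_k]$. Put

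$$S_k(t)=\sum_m m\,\Psi\Big(\frac tm-\Big\lceil\frac km\Big\rceil\Big),$$

$$R_k(t)=S_k(t)-S_{k+1}(t)=\sum_{m\mid k}m\Big[\Psi\Big(\frac{t-k}m\Big)-\Psi\Big(\frac{t-k}m-1\Big)\Big].$$

The first sum is locally finite. For $k\le T$, the function $R_k$ is supported in $[k,k+5m_k]$ and satisfies $0\le R_k\le2m_k$, $|R_k'|\le J$ and $R_k''=O(1)$. Also $S_1'$ and $S_1''$ are $O(1)$. Finally, $S_k\ge0$ and

$$S_k'(t)=0\quad(t\le k),\qquad S_k'(t)\ge1\quad(t\ge k+1).\tag{7}$$

To see the second claim, put $k_m=m\lceil k/m\rceil$. The term of scale $m$ has derivative $1$ on $[k_m+m,k_m+3m]$. These intervals cover $[k+1,\infty)$, because $k_{2m}\le k_m+m$.

**The hard objective.** The variable $x$ consists of a clock $t\in\mathbb R$ and $4J$ blocks $z_j\in\mathbb R^d$. Assign $k=m_k(2e+1)\le T$ to the block $j(k)=(m_k,\ e\bmod4)$. Indices in the same block have disjoint *windows* $(k-m_k,k+6m_k)$.

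Given vectors $u_1,\dots,u_T\in\mathbb R^d$, define

$$y_k=\langle u_k,z_{j(k)}\rangle-\tfrac12[z_{j(k)}],$$

$$V=\sum_k\chi_k(t)P_k(y_k)+\sum_{k<l}\chi_k(t)\chi_l(t)\Phi(y_k)\Gamma(y_l)+\sum_k\chi(t-k)\chi_{k-1}(t)\Phi(y_k)\Gamma(y_{k-1}),$$

$$H(t,y)=A_0\Big[-t+2S_1(t)-2\sum_kR_k(t)\,\Gamma\Big(\frac{y_k}{m_k}-1\Big)\Big]-8V,\qquad f(x)=H(t,y)+\sum_j[z_j].$$

Here $k,l\in\{1,\dots,T\}$, and $\chi_0(t)\Gamma(y_0)$ means $1$. At each $t$, the sum $V$ has $O(J^2)$ nonzero terms, each with bounded first and second derivatives. We may therefore choose $A_0=O(J^2)$ with $A_0\ge1+8\sup|\partial_tV|$.

Let $\omega_k=-\partial H/\partial y_k$. Every term of $H$ is nonincreasing in $y_k$, so $\omega_k\ge0$. Moreover, $\omega_k=0$ unless $t$ lies in the window of $k$.

**Lemma 4.** *Suppose that $0.9\le\|u_k\|\le1.1$ for all $k$.*

1. *The norms of $\nabla f$ and $\nabla^2f$ are $O(J^4)$ everywhere, and $f(0)-\inf f=O(J^2T)$.*
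2. *If $\|\nabla f(x)\|\le1/2$, then $y_T>0$.*
3. *If $y_l<0$ for all $l\ge k$, then $\omega_l=0$ for $l>k$, and $\omega_k\le8$. In this case $\omega_k\ne0$ only if $t\in(k-1,k+6)$ and $y_k>-4$.*

*Proof.* (1) The functions $y_k$ and $[z_j]$ have bounded first and second derivatives. At each $t$, at most $4J$ terms $R_k\Gamma(y_k/m_k-1)$ are active, each with first and second derivatives $O(J)$. This gives the derivative bounds.

Next, $H(0,\cdot)\le0$, and $\sum_j[z_j]$ is smallest at $0$. By (7), the bracket in $H$ is at least $-t+2S_{T+1}(t)\ge-(T+2)$. Also $V=O(JT+J^2)$. This bounds the gap.

(2) Let $\mathcal A=\{k\le T:k\le t\le k+5m_k\}$, so that $\chi_k(t)=1$ for $k\in\mathcal A$. Fix $k\in\mathcal A$, and write $z=z_{j(k)}$ and $\bar z=z/[z]$. No other index of this block has $t$ in its window. The gradient in this block is therefore

$$G=-\omega_ku_k+(1+\omega_k/2)\,\bar z.$$

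We have $\|G\|\ge0.4\,\omega_k-1$, so $\omega_k<8$. Moreover,

$$\langle G,\bar z\rangle=\|\bar z\|^2+\frac{\omega_k}{[z]}\Big(-y_k-\frac1{2[z]}\Big).$$

If $y_k\le-3$, then $1.6[z]\ge3$, and so $\|G\|\ge\|\bar z\|^2>1/2$. Hence $y_k>-3$.

The first sum in $V$ gives $\omega_k\ge8P_k'(y_k)$, which excludes $y_k\in[1,2m_k]$. So every $k\in\mathcal A$ is either *down*, with $-3<y_k<1$, or *up*, with $y_k>2m_k$. The factor $\Gamma(y_k/m_k-1)$ equals $0$ in the first case and $1$ in the second.

If $k<l$ both lie in $\mathcal A$, with $k$ down and $l$ up, the second sum in $V$ gives $\omega_k\ge8$. This is impossible. Let $k_*$ be the smallest down index in $\mathcal A$, or $T+1$ if there is none. The up indices are then exactly the members of $\mathcal A$ below $k_*$.

Since $R_k'(t)=0$ for $k\notin\mathcal A$, the sum of the $R_k'$ telescopes, and

$$\partial_tf=A_0\big(-1+2S_{k_*}'(t)\big)-8\,\partial_tV.$$

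By (7) and the choice of $A_0$, this has absolute value at least $1$ unless $k_*<t<k_*+1$. So $t$ lies in that interval. Consequently, either $k_*=1$, or $k_*-1$ belongs to $\mathcal A$ and is up.

If $k_*\le T$, the third sum in $V$ now gives $\omega_{k_*}\ge8$, a contradiction. Hence $k_*=T+1$, and $T$ is up.

(3) The functions $\Gamma$, $\Gamma'$ and $P_l'$ vanish at negative arguments. So the only contribution to any $\omega_l$ with $l\ge k$ is $\omega_k=8\chi(t-k)\chi_{k-1}(t)\Phi'(y_k)\Gamma(y_{k-1})$. ∎

**Lemma 5.** *Let $U$ be a $d\times P$ matrix with independent $\mathcal N(0,1/d)$ entries. An adaptive procedure makes at most $Q_0$ queries, each of the form $U^\top z$ (a left query) or $Uc$ (a right query). If $d$ is large enough in terms of $P$ and $Q_0$, the following hold with probability at least $0.9$.*

1. *All singular values of $U$ lie in $[0.9,1.1]$.*
2. *Let $z$ be any left query, and let $\mathsf P$ be the projection onto the span of the vectors $c$ queried before it. Then every unit vector $e$ with $\|\mathsf Pe\|\le1/8$ satisfies $|\langle Ue,z\rangle|\le\|z\|/4$.*

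*Proof.* Part 1 holds with probability tending to one, since $U^\top U\to I$ as $d\to\infty$.

Each query reveals the orthogonal projection of the isotropic Gaussian $U$ onto a subspace determined by earlier answers. Let $\mathsf P'$ project onto the span of the past left queries. By induction, given the past, $(I-\mathsf P')U(I-\mathsf P)$ has the law it would have for a fresh copy of $U$.

Orthonormalize the left queries to $a_1,a_2,\dots$, and let $\mathsf P_i$ be the value of $\mathsf P$ when $a_i$ first appears. Then $(I-\mathsf P_i)U^\top a_i$ is conditionally $\mathcal N(0,(I-\mathsf P_i)/d)$. The sum of the squared norms of these vectors has mean at most $Q_0P/d$. For large $d$, it is at most $0.01$ with probability $0.95$.

The range of $\mathsf P$ only grows. Expanding $z$ in the $a_i$ and applying Cauchy–Schwarz therefore gives $\|(I-\mathsf P)U^\top z\|\le0.1\|z\|$. Hence $|\langle Ue,z\rangle|\le(1.1/8+0.1)\|z\|\le\|z\|/4$. ∎

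In the next lemma, the output of the algorithm is counted as its last query.

**Lemma 6.** *There are a constant $c_0>0$ and a number $\Lambda=O(J^4)$ with the following property. Consider an algorithm that makes $Q$ queries to a sum of $n$ losses. Suppose that either $Q\le T$, or $n\ge2$ and*

$$Q\le c_0J^{-2}\,T\min\left\{M^{2\eta},\ \sqrt n\,\min\{M,T\}^{\eta-1/2}\right\}.\tag{8}$$

*Then there is an instance $f=\frac1n\sum_if_i$ on which the output satisfies $\|\nabla f\|>1/2$ with probability at least $1/2$, and for which*

$$f(0)-\inf f\le\Lambda T,\quad \|\nabla f\|\le\Lambda,\quad \|\nabla f_i\|\le\Lambda M^\eta,\quad \|\nabla f_i(x)-\nabla f_i(x')\|\le\Lambda\|x-x'\|^h.$$

*If $Q\le T$, all $f_i$ can be taken equal to $f$.*

*Proof.* We first assume (8).

**The losses.** Partition the indices into groups of size two or three. Give the members of each group the weights $\zeta_i$ listed in $(1,-1)$ or $(1,1,-2)$. Let $\mathsf g(i)$ be the group of $i$, and define

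$$f_i(x)=f(x)+\zeta_i\sum_{m\le M}\ \sum_{\nu=0}^{\lfloor(T+6)/m\rfloor}\ \sum_j m^{1+\eta}\,\chi\Big(\frac tm-\nu\Big)\sin\frac{\langle w_{\mathsf g(i),m,\nu,j},z_j\rangle}{20m}.$$

The weights cancel, so the average of the $f_i$ is $f$. Let the vectors $u_k$ and $w$ be the columns of the matrix $U$ in Lemma 5.

Suppose that all columns have norm in $[0.9,1.1]$. The part of scale $m$ has gradient $O(Jm^\eta)$ and Hessian $O(Jm^{\eta-1})$. Since $\eta\le h$, its gradient changes over a distance $a$ by

$$O\big(Jm^\eta\min\{1,a/m\}\big)=O(Ja^h).$$

There are at most $J$ scales. Together with Lemma 4(1), this gives all the stated bounds.

The gradient of $f_i$ in block $j$ has the form $Uc+(\text{scalar})\,z_j$. The vector $c$, the scalar, the clock derivative and the function value are all determined by $i$, $x$ and the products $U^\top z_{j'}$. So a query can be simulated by $4J$ left queries followed by $4J$ right queries. The indices and the algorithm's coins are independent of $U$, and Lemma 5 applies. Let $e_k$ and $e_w$ be the coordinate vectors with $Ue_k=u_k$ and $Ue_w=w$.

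**A link with few nearby queries.** For $k\le T$, let $I_m=[k-12m,k+12m]$. Call $k$ *light* if, for every $m\le M$, the number of queries with clock in $I_m$ is at most

$$\lambda_m=100J\,\frac QT\min\{T,m\}.$$

A clock value lies in $I_m$ for at most $25\min\{T,m\}$ values of $k$. So in every run, at most $T/(4J)$ values of $k$ violate the bound at any one scale. Hence some fixed $k$ is light with probability at least $3/4$. We fix this $k$.

Let $X_m$ count the ordered pairs $(a,a')$ of distinct queries with the following properties:

- $a$ is among the first $\lambda_1$ queries with clock in $I_1$;
- $a'$ is among the first $\lambda_m$ queries with clock in $I_m$;
- their indices belong to the same group.

The first two properties are decided before the later of the two indices is drawn. Therefore $\mathbb EX_m\le3\lambda_1\lambda_m/n$. Put $X=\lambda_1M^{-2\eta}+2\sum_{m\le M}X_mm^{-2\eta}$. Then

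$$\mathbb EX=O\left(J\,\frac QT\,M^{-2\eta}+J^3\,\frac{Q^2}{T^2}\,\frac{\min\{M,T\}^{1-2\eta}}n\right).$$

By (8), this is at most $10^{-8}$ if $c_0$ is small. So with probability at least $0.75-0.1-0.1=0.55$, three events hold together: $k$ is light, $X\le10^{-7}$, and the conclusions of Lemma 5 hold. We work on this event.

Since $X<1$, we have $X_1=0$. For a query $a$ with clock in $I_1$, let $m(a)$ be the largest scale $m\le M$ such that no other query with clock in $I_m$ has an index in the same group. If $m(a)<M$, then $a$ occurs in a pair counted by $X_{2m(a)}$. Because $2\eta\le1$, it follows that

$$\sum_am(a)^{-2\eta}\le X\le10^{-7}.\tag{9}$$

Suppose further that the clock of $a$ is $t_a\in(k-1,k+6)$. Let $w(a)$ be the column labeled by the group of $a$, the scale $m(a)$, the cell $\nu=\lfloor t_a/m(a)\rfloor$ and the block $j(k)$. Any query involving this column has the same group and a clock in $I_{m(a)}$. So $e_{w(a)}$ occurs in no right query other than that of $a$ in block $j(k)$.

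**The link is never found.** We show by induction over the queries that

$$\langle u_l,z_{j(l)}\rangle\le\|z_{j(l)}\|/4\qquad\text{for all }l\ge k.\tag{10}$$

Assume (10) for all earlier queries. At each of them, $y_l\le-[z_{j(l)}]/4<0$ for $l\ge k$. By Lemma 4(3), their right queries are orthogonal to $e_l$ for every $l>k$.

Call an earlier query $a$ *leaking* if its value $\omega_k(a)$ is nonzero. Its right query in block $j(k)$ has coefficient $-\omega_k(a)$ on $e_k$, where $\omega_k(a)\le8$. Its clock lies in $(k-1,k+6)$, and $y_k>-4$ forces $\|z_{j(k)}\|<16$.

The argument of the sine belonging to $w(a)$ is thus at most $0.88$ in absolute value, and the corresponding factor $\chi$ equals $1$. The coefficient $c(a)$ of $e_{w(a)}$ therefore satisfies $|c(a)|\ge m(a)^\eta/40$. The vector

$$v=e_k+\sum_{a\text{ leaking}}\frac{\omega_k(a)}{c(a)}\,e_{w(a)}$$

is orthogonal to all earlier right queries. By (9),

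$$\|\mathsf Pe_k\|^2\le\|e_k-v\|^2\le320^2\cdot10^{-7}<1/64.$$

Also $\mathsf Pe_l=0$ for $l>k$. Lemma 5 now gives (10) for the current query.

At the output we thus have $y_T<0$, so $\|\nabla f\|>1/2$ by Lemma 4(2). Averaging over $U$, some fixed matrix with singular values in $[0.9,1.1]$ gives failure probability at least $0.55$.

**The case $Q\le T$.** Take $f_i=f$ and work on the event of Lemma 5. Suppose that the right queries before query $a$ lie in the span of $e_1,\dots,e_{a-1}$. Then $y_l<0$ for all $l\ge a$ at query $a$. By Lemma 4(3), its right queries lie in the span of $e_1,\dots,e_a$. By induction, $y_T<0$ at the output, and we conclude as before. ∎

*Proof of Theorem 2.* A finite sum is also an expected risk, and $\mathcal Q$ is constant for $N\ge s^{q+2/\theta}$. So it suffices to treat $N<\infty$.

**Step 1: the term $N_\star$.** Define $\varphi$ on $\mathbb R$ by $\varphi'(x)=\operatorname{sign}(x)\min\{4\varepsilon,L|x|^h/2\}$. Let $\rho=\min\{1,\lceil N(4/s)^q\rceil/N\}$. For each choice of sign, give $\rho N$ fixed indices the loss $\varphi(x)\pm2\varepsilon x/\rho$, and give the other indices the loss $\varphi(x)$.

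Every loss has an $h$-Hölder derivative with constant $L$. The noise has $L^p$ norm at most $4\varepsilon\rho^{-1/q}\le\sigma$ if $\rho<1$, and it vanishes if $\rho=1$. The gap is at most $2\varepsilon(4\varepsilon/L)^{1/h}\le\Delta$.

The two objectives $\varphi(x)\pm2\varepsilon x$ have disjoint sets of $\varepsilon$-stationary points. They give identical answers until one of the $\rho N$ indices is drawn. The two success probabilities therefore sum to at most $1+\rho\mathcal K$. Hence $\mathcal K\ge1/(3\rho)\gtrsim N_\star$.

**Step 2: rescaling.** Fix $J=O(\ell)$ with $2^{J-1}\ge\max\{D,s^{1/\eta}\}$, and let $\Lambda\ge1$ be as in Lemma 6. Given $L'\le L$ and $s'\le s$, put $D'=D(L'/L)^{1/h}$ and $a=(2\varepsilon\Lambda/L')^{1/h}$. Replace each $f_i(x)$ in Lemma 6 by $2\varepsilon a f_i(x/a)$.

The new losses have Hölder constant $L'$. Their average has gradient norm at most $2\Lambda\varepsilon$, and the output fails to be $\varepsilon$-stationary with probability at least $1/2$. The gap is at most $\Delta$ if we take

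$$T=\big\lfloor D'/(2\Lambda)^{1+1/h}\big\rfloor.$$

The gradients of the losses are bounded by $s'\varepsilon$ whenever $M^\eta\le s'/(2\Lambda)$.

Suppose that $T\ge1$ and $s'\ge2\Lambda$, and let $M_1$ be the largest admissible $M$. We use two values of $M$.

- For $M=M_1$, the right side of (8) is $\gtrsim\min\{D's'^2,\ \sqrt n\,D'^{\,1/2+\eta}\}$.
- Let $M$ be the largest power of two not exceeding $\min\{M_1,n^{1/(1+2\eta)}\}$. Then $\sqrt n\,M^{\eta-1/2}\ge n^\theta$, so the right side of (8) is $\gtrsim D'\min\{s'^2,n^\theta\}$.

If $n=1$, we use the case $Q\le T$ instead, together with $\mathcal C(1,s',D')\le2D'$. In all cases, success probability above $1/2$ requires

$$Q\gtrsim\mathcal C(n,s',D').\tag{11}$$

**Step 3: the subpopulation.** Let $\rho$ attain the maximum in (2), and call this maximum $\mathcal Q_1$.

If $s<4\Lambda$, then $\mathcal Q_1\lesssim D$. The noiseless instances of Step 2, with $L'=L$, give $\mathcal K+1\gtrsim D$. Together with Step 1, this proves the claim.

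Otherwise, increase $\rho$ to the smallest multiple of $1/N$ that is at least $\max\{\rho,(4\Lambda/s)^q\}$. This changes $\rho$, and hence the maximized expression, by a factor $\approx1$. Put

$$n=\rho N,\qquad s'=\rho^{1/q}s/2\ge2\Lambda,\qquad L'=\rho^{1-1/r}L,\qquad D'=\rho^\gamma D.$$

If $T<1$, then $D'\lesssim1$. In that case $\mathcal Q_1\lesssim\min\{s^2\rho^{1-2/p},N\}\le N_\star$, and Step 1 suffices.

Otherwise, take an instance with $n$ losses from Step 2, multiply its losses by $1/\rho$, and add $N-n$ zero losses. The objective is unchanged. Condition (C2) holds because $\rho^{1/r-1}L'=L$. Condition (C3) holds because the centered gradient has $L^p$ norm at most $2\rho^{-1/q}s'\varepsilon=\sigma$.

An algorithm for the padded problem yields one for the problem with $n$ losses. At each query, it calls the smaller oracle with probability $\rho$, and otherwise it answers with a random zero loss. By Markov's inequality, at most $10\rho\mathcal K$ calls are made with probability at least $0.9$. Stopping at that budget leaves success probability at least $2/3-0.1>1/2$.

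By (11), $10\rho\mathcal K+1\gtrsim\mathcal C(n,s',D')$. Hence $\mathcal K+1/\rho\gtrsim\mathcal Q_1$. Since $1/\rho\le N_\star\lesssim\mathcal K$, we conclude that $\mathcal K\gtrsim\mathcal Q$.

All instances used have $\|\nabla f\|\lesssim\varepsilon$, and all arguments allow function values. ∎

## C Proofs of the Corollaries

*Proof of Corollary 1.* For $N=\infty$, the maximized expression is $Ds^2\rho^{\gamma+2/q-1}$ on $[s^{-q},1]$. Its values at the endpoints are $Ds^{q(1-\gamma)}$ and $Ds^2$. ∎

*Proof of Corollary 2.* Let $\beta'$ be the maximum over $[1/N_\star,1]$ of $\min\{s^2\rho^{\kappa_1},N^\theta\rho^{\kappa_2}\}$. If $h\ge1/2$, the two summands in (1) are equal, so $\mathcal Q\approx N_\star+D\beta'$. In general,

$$\sqrt n\,D^{1/2+\eta}=n^{1/2-\eta}(Dn^\theta)^{1/2+\eta}\le n+Dn^\theta.$$

Hence $N_\star+D\beta'\le\mathcal Q\le N_\star+N+2D\beta'$. It remains to show that $\beta'=\beta$.

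The maximum of the first curve on $[s^{-q},1]$ is $\beta_{\rm pop}$. The maximum of the second curve on $[1/N,1]$ is $\beta_{\rm fin}$. So $\beta'\le\min\{\beta_{\rm pop},\beta_{\rm fin}\}$.

At $\rho=1$, the curves take the values $s^2$ and $N^\theta$. At $\rho=1/N_\star$, they take the values $N_\star^{1-\gamma}(s^q/N_\star)^{2/q}$ and $N_\star^{1-\gamma}(N/N_\star)^\theta$. They therefore cross strictly inside the interval exactly when $N$ lies strictly between $s^q$ and $s^{2/\theta}$.

- Suppose that they do not cross. If the first curve is the lower one, then $N_\star=s^q$ and $\beta'=\beta_{\rm pop}$. If the second is the lower one, then $N_\star=N$ and $\beta'=\beta_{\rm fin}$.
- Suppose that $\kappa_1\kappa_2\ge0$. Both curves are maximal at a common endpoint. So $\beta'$ is $\min\{s^2,N^\theta\}$ or $N_\star^{1-\gamma}$, and in either case it equals $\min\{\beta_{\rm pop},\beta_{\rm fin}\}$.
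- Suppose that they cross and $\kappa_1\kappa_2<0$. The maximum is attained at the crossing point. Since $w\kappa_1+(1-w)\kappa_2=0$, its value is $s^{2w}N^{\theta(1-w)}$. Both curves are strictly monotone and the point is interior, so this value is below both $\beta_{\rm pop}$ and $\beta_{\rm fin}$. ∎

*Proof of Corollary 3.* The class contains all instances of Condition 1 with $r=1$. For these $\gamma=0$, and choosing $\rho=1/N_\star$ in (2) gives $\mathcal Q\ge DN_\star$. Theorem 2 yields the lower bound, including the statement about $G$.

For the upper bound, run Algorithm 1 with a fresh estimate of $\nabla f(x_k)$ within $\delta$ at every step. By Lemma 1 with $u=p$, each estimate costs $\lesssim N_\star$. The descent argument in Step 1 of Appendix A uses only the smoothness of $f$. ∎
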